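# Monotone Online Set Cover with Rated Subsets

Claude

*Autonomous unpublished manuscript*

Keywords: Online Set Cover, Rating, Monotonicity, Online Algorithms, Competitive Analysis, Truthful Mechanisms.

Abstract: In the *Online Set Cover With Rated Subsets* problem (OSC-RS), a subset represents a service provider. It has a subset cost, paid once, and a rating cost, paid for each request it serves. We ask whether a competitive algorithm can promise that a provider never loses a client by improving its rating. Neither the known algorithm nor the offline optimum keeps this promise. We give a randomized polynomial-time algorithm that keeps it for every outcome of its random choices. The algorithm is $O(\log m\log N)$-competitive against an oblivious adversary, where $m$ is the number of subsets and $N$ counts the requested elements with multiplicity. This matches the known conditional lower bound for polynomial-time algorithms that make no promise. The algorithm needs a known positive lower bound on the subset costs and may assign redundant providers. For requests of at most $k$ elements, each in at most $d$ subsets, a second algorithm has ratio $O(\log d\log N+k)$, gives every assigned provider an element to serve, and extends the promise to price cuts. For costs in a known range, we obtain truthful online mechanisms with ratio $O(\log m\log N)$ when either one of the two costs is private. When both are private, every truthful mechanism has a ratio polynomial in the range, even on two requests.

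## 1 INTRODUCTION

Ratings are meant to reward good service. A provider that earns better reviews expects to keep the work it would have received anyway, and perhaps to win more. If the company that distributes the work cannot guarantee this, a provider that values a particular client may be better off with worse reviews.

Markarian (2022) brought ratings into the *Online Set Cover* problem (OSC) of Alon et al. (2009). In the resulting problem, *Online Set Cover With Rated Subsets* (OSC-RS), a better rating means a lower cost for each use of a provider. The objective therefore favors well-rated providers. It does not follow that an algorithm does. One provider's rating affects which of its competitors are hired, and those competitors may go on to take its clients.

In this paper, we ask what it costs to rule this out. We require the guarantee for each individual request and for each outcome of the random choices. We show that it can be met with the best possible order of competitive ratio, measured in the number of subsets and the number of requested elements.

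## 2 MONOTONE ALGORITHMS FOR OSC-RS

An instance has $n$ elements and $m\ge2$ nonempty subsets. Every element lies in at least one and at most $d$ subsets. A subset $S$ has a subset cost $c_S\ge1$ and a rating cost $r_S>0$. The bound $c_S\ge 1$ says that a smallest possible price is publicly known.

Nonempty requests $R_1,R_2,\dots$ arrive one at a time, and $k$ denotes their largest size. On arrival, a request must be assigned purchased subsets whose union contains it. The algorithm pays $c_S$ to purchase $S$, and $r_S$ for each request to which it assigns $S$.

We write $N_t=|R_1|+\dots+|R_t|$ and let $N$ be the final value of $N_t$. The algorithm does not know $N$. Elements may be requested repeatedly. The analysis in (Markarian, 2022) assumes that each element arrives once, in which case $N\le n$.

The requests are fixed before the algorithm makes its random choices. An algorithm is $\alpha$-competitive if its expected cost is always at most $\alpha\cdot\mathrm{Opt}$, where Opt is the optimal offline cost. Logarithms are to base 2 and are taken to be at least 1 inside $O(\cdot)$.

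**Definition 1.** Fix the requests, the outcome of the random choices, and the costs of all subsets but one, $S$. An algorithm is called as follows if the stated property holds for all such choices.

- *Rating-monotone:* after $r_S$ is lowered, $S$ is still assigned to every request to which it was assigned before.
- *Fully monotone:* the same is true after $r_S$, $c_S$, or both are lowered.
- *Purchase-monotone:* lowering $r_S$, $c_S$, or both never delays or cancels the purchase of $S$.

**Example 1.** The offline optimum is not rating-monotone. Let $S=\{1,2,4\}$, $A=\{1,2,3\}$ and $B=\{3,4\}$ have subset costs 1, 12 and 10, and let $r_A=r_B=1$. The four elements are requested separately. For $r_S>1$, purchasing $S$ and $A$ leads to a total of $16+r_S$, and purchasing $S$ and $B$ leads to $13+2r_S$. Any other solution costs at least 26. So $S$ serves element 4 when $r_S=4$, and loses it to $B$ when $r_S=2$.

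**Example 2.** The algorithm of Markarian (2022) is not rating-monotone either. Request one element that lies in two subsets $S$ and $B$, with $c_S=1$ and $c_B=r_B=2$. We treat the edges of weight 0 in that algorithm's graph as already purchased. Each minimum cut then has two edges, and an edge of weight $w$ has value $((1+1/w)^i-1)/2$ after $i$ updates.

For $r_S=5$, the algorithm makes five cuts, and both edges of $S$ reach at least $1/2$. For $r_S=4$, it stops after four cuts, with the rating edge of $S$ at $61/128$ and both edges of $B$ at $5/8$. If the random threshold lies between $61/128$ and $1/2$, then $S$ is assigned only under its worse rating.

### 2.1 Our Contribution

We give what are, to our knowledge, the first monotone algorithms for OSC-RS with polylogarithmic competitive ratios. Our main algorithm is rating-monotone and purchase-monotone for requests of any size. A simpler one is fully monotone, at an additive loss of $O(k)$ in the ratio.

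We then let providers report their own costs, from a known range $[1,U]$. If only the subset costs or only the rating costs are private, our algorithms give truthful mechanisms whose ratios do not depend on $U$. If both are private, we prove a lower bound of $U^{1/5}/7$.

### 2.2 Relationships with Other Problems

Markarian (2022) gave an $O(\log d\log n)$-competitive randomized algorithm for OSC-RS. For $k=1$, the problem is a case of *Non-metric Online Facility Location*, for which randomized (Alon et al., 2006) and deterministic (Bienkowski et al., 2021; Borst et al., 2025) polylogarithmic algorithms are known. These works do not consider how a provider's allocation responds to its own costs.

Truthful mechanisms for covering problems with strategic providers have been studied offline (Minooei and Swamy, 2012). Bender et al. (2024) study OSC with selfish clients. Their monotonicity means that the preferences induced on the subsets are acyclic, which is a different property from ours.

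The following lower bounds hold for OSC when the subsets containing an element are revealed on its arrival. Our algorithms work in this model too, using $m$ in place of $d$ if $d$ is unknown. The bounds carry over to OSC-RS by choosing negligible rating costs.

- Unless $NP\subseteq BPP$, randomized polynomial-time algorithms have ratio $\Omega(\log m\log N)$, on instances where $m$ and $N$ are polynomially related (Korman, 2005).
- All randomized algorithms have ratio $\Omega\big(\frac{\log m\log N}{\log\log m+\log\log N}\big)$, for large $N$ and $\log^2N\le m\le2^N$ (Levin, 2026).

### 2.3 Competitive Ratios

We present three randomized polynomial-time algorithms, all of them purchase-monotone.

| Algorithm | Competitive ratio | Further guarantee |
|---|---|---|
| LADDER | $O(\log d\log N)$ | fully monotone if $k=1$ |
| SPLIT | $O(\log d\log N+k)$ | fully monotone |
| CLOSURE | $O(\log d\log N+\log k\log m)$ | rating-monotone |

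LADDER and SPLIT put each assigned subset in charge of at least one element of its own. CLOSURE may assign subsets that a request does not need, and its ratio includes their cost.

Since $d\le m$ and $k\le N$, the ratio of CLOSURE is $O(\log m\log N)$, which matches the first lower bound above. When $N\le n$, it is also $O(\log(dk)\log n)$, because $m\le dn$. In that setting we recover the $O(\log d\log n)$ bound with CLOSURE when $k\le d^{O(1)}$, and with SPLIT when $k=O(\log d\log n)$.

### 2.4 Algorithmic Techniques

When a fractional solution is computed and then rounded, every subset can influence its competitors, whether or not it is purchased. In LADDER, a subset has no influence until it is purchased. This is close to the *loser-independence* of Chekuri and Gamzu (2009). The difficulty is that the algorithm must then react to its own random purchases. We control this by arranging it in price levels, with information passing only upward.

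Within a level, we use the multiplicative update of (Alon et al., 2006; Markarian, 2022). Selecting a candidate with a probability that grows exponentially in its past usefulness goes back to Awerbuch et al. (1996). Our charging argument follows the analysis of the greedy algorithm (Chvátal, 1979).

CLOSURE gives a provider every request that it would have won with a worse rating. To bound the cost of these hypothetical runs, we worsen all ratings at random. Babaioff et al. (2015) worsen bids at random for another purpose, namely to compute payments for a rule that is already monotone. Gergatsouli et al. (2020) study the repair of monotonicity by evaluating a function at other inputs.

## 3 TRANSFORMATION INTO PRICE LEVELS

We spread an instance over *levels*, one for each integer $j$. Level $j$ is prepared to pay $2^j$ for each element it covers.

**Each Level $j$ Stores the Following:**

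- An ordered list $L_j$ of subsets, initially empty. Subsets are only ever appended.
- A value $v_{S,j}$ for each subset $S$, initially 0.
- A *coin* $\xi_{S,j,t}$ for each subset $S$ and request $t$. The coins are independent and uniform in $[0,1]$, and are drawn when first needed.

We call $S$ *eligible* for a set $Q$ of elements at level $j$ if

$$S\cap Q\neq\emptyset\quad\text{and}\quad 2^j|S\cap Q|\ge r_S .$$

A subset that is eligible for $Q$ is eligible for every superset of $Q$.

**Requests Move as Follows:**

- Request $t$ enters at level $j_t=-\lceil2\log N_t\rceil$. Note that $0\ge j_1\ge j_2\ge\cdots$.
- Each level covers some of the elements it receives and passes the others to the next level.

For $j\ge j_t$, let $Q_{t,j}$ be the set of elements of $R_t$ that reach level $j$. Thus $Q_{t,j_t}=R_t$. The *price* of request $t$ is

$$W_t=\sum_{j\ge j_t}2^j|Q_{t,j}|.$$

## 4 ONLINE ALGORITHMS

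### 4.1 LADDER

A level works in two phases. In Phase 1 it uses the subsets already on its list, oldest first. In Phase 2 it makes *offers* to the other subsets, in a fixed order that does not depend on the costs. Algorithm 1 gives the details.

> **Algorithm 1: LADDER, on request $t$.**
>
> Set $Q\leftarrow R_t$. For $j=j_t,j_t+1,\dots$, run both phases, until $Q=\emptyset$.
>
> **Phase 1.** Go through $L_j$ in order. If $S$ is eligible for the current $Q$, assign $S$ and set $Q\leftarrow Q\setminus S$.
>
> **Phase 2.** Go through the subsets outside $L_j$. If $S$ is eligible for the current $Q$, do the following.
>
> 1. Make $S$ an offer of size $w=2^j|S\cap Q|$.
> 2. Set $\delta=\frac{w}{c_S}\left(v_{S,j}+\frac1d\right)$, and then $v_{S,j}\leftarrow v_{S,j}+\delta$.
> 3. The offer is *accepted* if (a) $w\ge c_S$, or (b) $v_{S,j}\ge1$, or (c) $\xi_{S,j,t}\le\delta$. Otherwise it is *declined*.
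> 4. If it is accepted, append $S$ to $L_j$, purchase $S$ unless it is already owned, assign $S$, and set $Q\leftarrow Q\setminus S$.

**Observation 1.** *No element of $S$ passes beyond a level $j$ with $2^j\ge\max\{c_S,r_S\}$.*

At such a level, $S$ is eligible whenever it meets $Q$, and any offer to it passes test (a). Hence every request is served after polynomially many steps.

**Observation 2.** *A level is not affected by higher levels. In particular, the coins of the levels below $j$ determine the sets $Q_{t,j}$ for all $t$.*

This holds because the decisions of a level ignore whether a subset has been purchased elsewhere.

### 4.2 SPLIT

SPLIT breaks each request into its elements and passes them, in a fixed order, to one run of LADDER as separate requests. It makes the same purchases as that run. It assigns to a request the subsets that serve its elements.

### 4.3 CLOSURE

Let $M=\lceil\log m\rceil$, and let $\bar r_S$ be $r_S$ rounded up to an integer power of 2. At the start, draw independent integers $G_S\in\{0,\dots,M\}$ with

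$$\Pr[G_S=g]=2^{-g-1}\ \text{ for } g<M,\qquad \Pr[G_S=M]=2^{-M}.$$

Put $\hat r_S=2^{G_S}\bar r_S$. Then

$$E[\hat r_S]=(M/2+1)\,\bar r_S\le(M+2)\,r_S. \tag{1}$$

We simulate several runs of LADDER, all with the true subset costs and the same coins $\xi$. The *central run* uses the rating costs $\hat r$. For a subset $S$ and an integer $g\ge0$, *run $(S,g)$* uses the rating cost $2^g\bar r_S$ for $S$ and $\hat r$ for all other subsets. Run $(S,g)$ does not depend on $G_S$, and it coincides with the central run when $G_S=g$.

> **Algorithm 2: CLOSURE, on request $t$.**
>
> Assign a subset $S$ to $R_t$ if and only if some run $(S,g)$, $g\ge0$, assigns $S$ to $R_t$. Purchase $S$ when it is first assigned.

The solution is feasible, since it contains that of the central run.

Only polynomially many runs are needed. Let $K$ be the largest of the numbers $c_{S'}$ and $\hat r_{S'}$ with $S'\neq S$. By Observation 1, an element that lies in a subset other than $S$ is covered at a level with $2^j<2K$. If $2^g\bar r_S\ge2K|R_t|$, then $S$ is not eligible at any such level during request $t$. In that case run $(S,g)$ assigns $S$ to $R_t$ only if some element of $R_t$ lies in no other subset, and then run $(S,0)$ assigns it too. So for request $t$ it suffices to simulate $g=0$ and those $g$ with $2^g\bar r_S<2K|R_t|$.

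## 5 MONOTONICITY ANALYSIS

We compare two runs of LADDER that have the same requests and coins and differ only in the costs of $S$. These costs are $(c_S,r_S)$ in the *original* run and $(c'_S,r'_S)$ in the *improved* run, where $c'_S\le c_S$ and $r'_S\le r_S$. A *step* is the examination of one subset in one of the two phases.

**Lemma 1.** *Let $i$ be an integer or $\infty$. Let $\sigma$ be the first step at which $S$ joins a list $L_j$ with $j\le i$ in at least one of the runs. Before $\sigma$, the runs have the same lists and the same sets $Q$ at all levels up to $i$. At $\sigma$, the subset $S$ joins in the improved run. If there is no such step, the agreement holds throughout.*

*Proof.* By Observation 2, we may ignore the levels above $i$. We use induction on the steps, with the additional claims that the other subsets have equal values in both runs and that $v'_{S,j}\ge v_{S,j}$.

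A step that examines another subset is the same in both runs. A step that examines $S$ belongs to Phase 2. If the original run makes an offer, then the improved run makes an offer of the same size, and $\delta'\ge\delta$. Hence $v'_{S,j}\ge v_{S,j}$ remains true, and each of the tests (a), (b), (c) that passes in the original run passes in the improved run. An offer made only in the improved run also preserves the inequality. Finally, a declined offer changes nothing except the value of $S$. □

Taking $i=\infty$ shows that LADDER is purchase-monotone, and therefore so is SPLIT.

**Lemma 2.** *LADDER is fully monotone when $k=1$. Hence SPLIT is fully monotone for every $k$.*

*Proof.* With $k=1$, each request is assigned exactly one subset. Also, every member of $L_j$ has rating cost at most $2^j$, so at level $j$ it is eligible for each of its elements.

Suppose that $S$ serves $R_t=\{e\}$ in the original run. Let $i$ be the lowest level whose list contains $S$, in either run, at the end of request $t$. Some request up to $t$ has visited level $i$, so $j_t\le i$. In the original run, $S$ serves $e$ at a level at least $i$, so $e$ reaches level $i$. By Lemma 1 applied to $i-1$, it also reaches level $i$ in the improved run.

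Now apply Lemma 1 to $i$. In the improved run, $S$ joins $L_i$ at a step $\sigma$ during some request $s\le t$. If $s=t$, then $S$ serves $e$.

If $s<t$, let $L$ be the list $L_i$ just before $\sigma$. In both runs, $L$ is an initial part of $L_i$ from then on, and it does not contain $S$. No member of $L$ contains $e$, since the first such member would serve request $t$ in the original run. In the improved run, $S$ comes directly after $L$, and so it serves $e$. □

For $k>1$ this argument fails. A listed subset may meet a request and still be ineligible, and it can then be overtaken by subsets whose purchase it caused. CLOSURE is designed for this case.

**Lemma 3.** *CLOSURE is rating-monotone and purchase-monotone. It purchases $S$ exactly when run $(S,0)$ does.*

*Proof.* Lowering $r_S$ divides $\bar r_S$ by $2^h$ for some integer $h\ge0$, and leaves $\hat r_{S'}$ unchanged for $S'\ne S$. The old run $(S,g)$ is then the new run $(S,g+h)$. So $S$ keeps all its assignments.

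LADDER purchases a subset at its first assignment. Since LADDER is purchase-monotone, no run $(S,g)$ purchases $S$ earlier than run $(S,0)$. For the same reason, lowering $c_S$ or $r_S$ cannot delay or cancel the purchase in run $(S,0)$. □

## 6 COMPETITIVE ANALYSIS

We first bound the cost of LADDER by the prices $W_t$, and then bound the prices by the cost of an offline solution.

**Lemma 4.** *The expected cost of LADDER is at most $6\,E[\sum_tW_t]$.*

*Proof.* A subset assigned at level $j$ has rating cost at most $2^j$ times the number of elements it removes from $Q$. So the rating costs total at most $\sum_tW_t$. The same argument bounds the purchases under test (a) by $\sum_tW_t$.

Let $F$ be the sum of $c_S\delta$ over all offers. It equals the final value of $\sum_{S,j}c_Sv_{S,j}$, so the purchases under test (b) cost at most $F$. The purchases under test (c) have expected cost at most $E[F]$. It remains to show that

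$$E[F]\le2\,E\Big[\sum_tW_t\Big]. \tag{2}$$

For an offer at level $j$, we have

$$c_S\delta=2^j\sum_{e\in S\cap Q}\Big(v_{S,j}+\frac1d\Big),$$

where $v_{S,j}$ is the value before the offer.

Fix $j$ and condition on the coins of all lower levels. By Observation 2, this fixes the entire input of level $j$. Fix a request $t$ and an element $e\in Q_{t,j}$. Consider the offers made at level $j$ during request $t$ for which $e\in S\cap Q$. They go to distinct subsets, so there are at most $d$ of them, and their terms $1/d$ add up to at most 1. Let $H$ be the sum of their terms $v_{S,j}$. Inequality (2) follows once we show that $E[H]\le1$.

For a list $L$, let $\rho(L)$ be what would remain of the fixed set $Q_{t,j}$ after Phase 1 with list $L$. Appending to $L$ can only shrink $\rho(L)$. Consider an offer to a subset $S$ at level $j$, made during *any* request, and let $L$ be the list at that moment. Call the offer *critical* if $e\in S\cap\rho(L)$ and $S$ is eligible for $\rho(L)$.

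Once a critical offer is accepted, $e$ leaves $\rho(L)$ for good. So at most one critical offer is ever accepted. Whether an offer is critical, and its $\delta$, are determined before its coin is examined. Given the past, it is accepted with probability at least $\min\{1,\delta\}$. Therefore

$$E\Big[\sum_{\text{critical offers}}\min\{1,\delta\}\Big]\le1. \tag{3}$$

Throughout Phase 2 of request $t$, the current set $Q$ equals $\rho(L_j)$. Thus every offer counted in $H$ is critical. All earlier offers to the same subset at this level were critical too, because $\rho(L_j)$ was then a superset of its present value. They were also declined, so each had $\delta<1$. Their increments add up to the term $v_{S,j}$ in $H$. Hence $H$ is at most the sum in (3), and $E[H]\le1$. □

The next lemma holds for every outcome of the coins and for any part of the request sequence. We use the latter freedom for CLOSURE. Put

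$$\lambda=\lceil\log N\rceil\log(d+1)+2,\qquad\mu=\lceil\log k\rceil+2 .$$

**Lemma 5.** *Consider a run of LADDER and a set $T$ of its requests. Suppose that, under the costs used in this run, some solution serves $T$ with total subset cost $C$ and total rating cost $P$. Then*

$$\sum_{t\in T}W_t\le2+2\lambda C+2\mu P .$$

*Proof.* We write

$$W_t=2^{j_t}|R_t|+2\sum_{j\ge j_t}2^j|Q_{t,j+1}| .$$

The first terms add up to at most $\sum_t|R_t|/N_t^2\le\sum_{i\ge1}1/i^2<2$.

Let $S$ be a subset of the given solution, assigned there to the requests $T_S\subseteq T$. For $t\in T_S$ and $j\ge j_t$, put $z_{t,j}=2^j|S\cap Q_{t,j+1}|$. Since the solution covers every request in $T$, it suffices to prove that

$$\sum_{t\in T_S}\sum_{j\ge j_t}z_{t,j}\le\lambda c_S+\mu r_S|T_S| . \tag{4}$$

We divide the nonzero terms into two groups.

*Terms with $z_{t,j}<r_S$.* These have $2^j<r_S$. Fix $t$. At most $\lceil\log k\rceil$ levels satisfy $r_S/k\le2^j<r_S$, and each contributes less than $r_S$. Since $z_{t,j}\le k2^j$, the lower levels together contribute at most $2r_S$. This group totals at most $\mu r_S|T_S|$.

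*Terms with $z_{t,j}\ge r_S$.* Here $S$ was eligible throughout the visit of request $t$ to level $j$, but its elements were not removed. So $S$ was not on $L_j$, and it declined an offer of size $w\ge z_{t,j}$. By test (a), we have $2^j\le w<c_S$.

Each declined offer multiplies $v_{S,j}+1/d$ by $1+w/c_S\ge2^{w/c_S}$. This quantity starts at $1/d$. By test (b), it is below $1+1/d$ after a declined offer. Hence the offers that $S$ declines at one level have total size at most $c_S\log(d+1)$.

At most $\lceil\log N\rceil$ levels satisfy $c_S/N\le2^j<c_S$. Since $\sum_tz_{t,j}\le N2^j$, the lower levels together contribute at most $2c_S$. This group totals at most $\lambda c_S$, which proves (4). □

Fix an optimal solution, with subset cost $C^*$ and rating cost $P^*$. Then $\mathrm{Opt}=C^*+P^*\ge1$.

**LADDER and SPLIT - Analysis.** By Lemmas 4 and 5, LADDER has expected cost at most $12(1+\lambda C^*+\mu P^*)$.

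After the requests are split into elements, the optimal subsets serve them at a rating cost of at most $kP^*$. The split sequence has the same $N$ and has $\mu=2$. So SPLIT has expected cost at most $12(1+\lambda C^*+2kP^*)$. Together with Section 5, this gives the following.

**Theorem 1.** *For OSC-RS with subset costs at least 1 and an oblivious adversary, LADDER is purchase-monotone and $O(\log d\log N)$-competitive. SPLIT is purchase-monotone, fully monotone and $O(\log d\log N+k)$-competitive.*

**CLOSURE - Analysis.** Let $\hat P$ be the rating cost of the fixed optimal solution under $\hat r$, and put

$$\Phi=2+2\lambda C^*+2\mu\hat P .$$

Apply Lemmas 4 and 5 for each outcome of the variables $G_S$. They show that the central run, charged at the rating costs $\hat r$, has expected cost at most $6E[\Phi]$. We divide the cost of CLOSURE into three parts.

*Purchases.* By Lemma 3, CLOSURE purchases $S$ only if run $(S,0)$ does. That run is independent of $G_S$, and $\Pr[G_S=0]=1/2$. So CLOSURE purchases $S$ with at most twice the probability that the central run does.

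*Assignments from runs with $g\le M$.* Let $Y_{S,g}$ be the number of requests to which run $(S,g)$ assigns $S$. The expected rating cost that the central run pays for $S$ is

$$\sum_{g=0}^M\Pr[G_S=g]\;2^g\bar r_S\,E[Y_{S,g}]\ \ge\ \frac12\sum_{g=0}^Mr_S\,E[Y_{S,g}] .$$

Thus the first two parts together cost at most twice as much as the central run in expectation, that is, at most $12E[\Phi]$.

*Assignments from runs with $g>M$.* CLOSURE pays for an assignment once, however many runs make it. So the assignments that also occur in the optimal solution cost at most $P^*$ in total.

For the others, fix $S$ and $g$, and let $T$ consist of the requests to which the optimal solution does not assign $S$. That solution serves $T$ without $S$. Under the costs of run $(S,g)$, it therefore does so with subset cost at most $C^*$ and rating cost at most $\hat P$. By Lemma 5, this run has $\sum_{t\in T}W_t\le\Phi$.

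Whenever run $(S,g)$ assigns $S$ to request $t$, eligibility gives $W_t\ge2^g\bar r_S\ge2^gr_S$. Hence its assignments of $S$ within $T$ have a true cost of at most $2^{-g}\Phi$. Summing over all $S$ and all $g>M$ gives at most $m2^{-M}\Phi\le\Phi$.

Adding the three parts and using (1), the expected cost of CLOSURE is at most

$$13E[\Phi]+P^*\le26+26\lambda C^*+\big(26\mu(M+2)+1\big)P^* .$$

The factor $M$ multiplies only the rating term, whose coefficient was a single logarithm. With Lemma 3, we obtain our main theorem.

**Theorem 2.** *For OSC-RS with subset costs at least 1 and an oblivious adversary, CLOSURE is a rating-monotone and purchase-monotone randomized polynomial-time algorithm. Including the cost of its redundant assignments, its competitive ratio is $O(\log d\log N+\log k\log m)$, and hence $O(\log m\log N)$.*

## 7 PRIVATE COSTS

Suppose now that each subset belongs to a different provider. The provider bears $c_S$ when hired and $r_S$ for each assignment, for instance as refunds to dissatisfied clients. All costs lie in a known range $[1,U]$, and private costs are reported before the first request.

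A *mechanism* is an online algorithm together with payments. Its competitive ratio refers to the costs borne by the providers under truthful reports. It is *truthful in expectation* if, for every request sequence and all reports of the others, a true report maximizes a provider's expected payment minus cost. It is *universally truthful* if this holds for every outcome of the random choices.

**One Private Cost.** We use threshold payments (Myerson, 1981; Archer and Tardos, 2001). Fix the random choices and the other reports.

If the rating costs are private, we run CLOSURE and reimburse the subset costs. By rating-monotonicity, the reports with which $S$ wins request $t$ form an initial segment of $[1,U]$. If $S$ wins, we pay it the supremum $\theta_t$ of this segment. This amount depends neither on its report nor on later requests. A true report wins if $r_S<\theta_t$ and loses if $r_S>\theta_t$, so it is optimal for all requests at once.

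If the subset costs are private, we run LADDER on the reports rounded up to powers of 2, which at most doubles the ratio. We reimburse the rating costs. By purchase-monotonicity, the reports with which $S$ is purchased by request $t$ form an initial segment. Its supremum $\theta_t$ is nondecreasing in $t$. From the purchase onward, we top up the payment to a total of $\theta_t$ after each request. A true report is then optimal wherever the sequence ends.

In both cases a threshold is found by trying $O(\log U)$ rounded reports.

**Two Private Costs.** Offline, the Vickrey–Clarke–Groves mechanism is truthful and optimal even when both costs are private. Online, the situation is different. Let $U=h^5$ with $h\ge2$, and take three subsets:

- $A=\{1,2\}$, whose costs $(c,r)$ are either $(1,2)$, called type 1, or $(h^2,1)$, called type 2.
- $B=\{1\}$, with costs $(1,h)$.
- $D=\{2\}$, with costs $(h^5,1)$.

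Consider an $\alpha$-competitive mechanism that is truthful in expectation. The first request is $\{1\}$. Let $y_i$ be the probability that $A$ is assigned to it under type $i$.

The sequence may end here. In that case Opt is at most 3 under type 1 and at most $2h$ under type 2. Hence $(1-y_1)h\le3\alpha$ and $y_2h^2\le2h\alpha$, which gives

$$y_1-y_2\ge1-5\alpha/h. \tag{5}$$

Now let the request $\{2\}$ follow. Under either type, $\mathrm{Opt}\le2h^2$. If $A$ is not assigned to this request, then $D$ is purchased, so this happens with probability at most $\varepsilon=2\alpha/h^3$.

Under type $i$, let $X_i$ be the probability that $A$ has been purchased after both requests, and let $Y_i$ be its expected number of assignments. Neither type gains by reporting the other. Adding these two inequalities cancels the payments and gives the weak monotonicity condition (Bikhchandani et al., 2006)

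$$Y_1-Y_2\le(h^2-1)(X_1-X_2).$$

We have $X_1-X_2\le\varepsilon$, $Y_1\ge y_1+1-\varepsilon$ and $Y_2\le y_2+1$. It follows that $y_1-y_2\le h^2\varepsilon=2\alpha/h$. Together with (5), this gives $\alpha\ge h/7$. We have proved the following.

**Theorem 3.** *Consider OSC-RS with one subset per provider, costs in a known range $[1,U]$, and an oblivious adversary.*

1. *If only the subset costs are private, there is a universally truthful polynomial-time mechanism with ratio $O(\log d\log N)$.*
2. *If only the rating costs are private, there is one with ratio $O(\log d\log N+\log k\log m)$. It may make redundant assignments.*
3. *If both are private and $U\ge32$, every mechanism that is truthful in expectation has ratio at least $U^{1/5}/7$, even with three subsets and at most two single-element requests.*

The proofs of Lemmas 1, 4 and 5 also work when the rating costs are nonnegative and depend on the request. One judges eligibility for $\rho(L)$ by the rating costs of request $t$, and sums the rating costs over $T_S$ in (4). Part 1 therefore also holds for OSC with private subset costs, and for Non-metric Online Facility Location with private opening costs and public connecting costs.

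## 8 CONCLUDING THOUGHTS

We have shown that a company can promise its providers that a better rating never costs them a client, and still be $O(\log m\log N)$-competitive.

For large requests, our algorithm keeps this promise by assigning some providers that are not needed. We do not know whether a polylogarithmic ratio is possible when every assigned provider must serve an element of its own. Nor do we know whether it is possible under full monotonicity. In both cases the bound we prove is $O(\log d\log N+k)$.

It would also be interesting to remove the term $\log k\log m$ from Theorem 2, which matters when $d$ is much smaller than $k$. Another question is whether $N$ can be replaced by $n$ when elements are requested many times. Finally, all our algorithms are randomized, and we leave open whether a deterministic rating-monotone algorithm can have a polylogarithmic ratio when the subsets are known in advance.
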